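\documentclass[a4paper,runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\DLliteR}{\textsl{DL-Lite}_{\mathcal R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\default}{\mathrm{D}}
\newcommand{\subs}{\sqsubseteq}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\mi}[1]{\mathit{#1}}
\newcommand{\stru}[1]{\langle #1\rangle}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\Refl}{\mathrm{Ref}}
\newcommand{\Irr}{\mathrm{Irr}}
\newcommand{\sz}{\mathrm{sz}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\naf}{\mathop{\mathtt{not}}}
\newcommand{\rif}{\leftarrow}
\newcommand{\sat}{\mathtt{sat}}
\newcommand{\ent}{\mathtt{ent}}
\newcommand{\kept}{\mathtt{kept}}
\newcommand{\clash}{\mathtt{clash}}
\newcommand{\ovr}{\mathtt{ovr}}
\newcommand{\conexpnp}{\mathrm{co\mbox{-}NExp}^{\mathrm{NP}}}

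\title{Reasoning on $\DLliteR$ with Justifiable Exceptions
on Unnamed Individuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Justifiable Exceptions on Unnamed Individuals}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bozzato, Eiter and Serafini reason on $\DLliteR$ knowledge bases with
justifiable exceptions by a translation to datalog under answer set
semantics. Their method needs a bound on the number of unnamed individuals
that can reach a defeasible axiom, and it excludes reflexivity.
Under the unique name assumption, we give a sound and complete translation
to disjunctive datalog for all knowledge bases of \emph{finite width}: these
are the ones in which only finitely many unnamed role edges can reach a
defeasible role inclusion, role disjointness or inverse axiom. Defeasible
concept inclusions are unrestricted, and cyclic existential axioms and
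reflexivity are allowed. For finite width, entailment is $\Pi^p_2$-complete
in data complexity and $\conexpnp$-complete in combined complexity.
Without the assumption on width, instance checking is $\Pi^1_2$-complete,
already for a fixed terminology with one defeasible role axiom. Thus no
computable translation to answer set programs covers all knowledge bases,
even if it may use disjunction and function symbols.
\end{abstract}

\section{Introduction}

Description logic (DL) knowledge bases often contain general statements
that fail for a few individuals. In the approach of \emph{justifiable
exceptions}~\cite{BES18}, such statements are marked as defeasible, and an
instance of a defeasible axiom may be dropped only if its violation can be
proved. Bozzato, Eiter and Serafini~\cite{BES19} applied this approach to
$\DLliteR$~\cite{CDLLR07}. Their main theorem reduces instance checking on a
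defeasible knowledge base (DKB) to cautious reasoning on a datalog program.

That theorem relies on exceptions being confined to named individuals.
Existential axioms can break this property, and the journal
version~\cite{BES22} makes it a hypothesis, called \emph{exception safety}.
It also treats \emph{$n$-de safe} DKBs, where at most $n$ Skolem terms can
reach a defeasible axiom. Entailment is co-NP-complete for constant $n$ and
rises by at most one level of the polynomial hierarchy for polynomial~$n$.
To our knowledge this is the widest class handled so far. It leaves out
simple cyclic terminologies, as well as reflexivity axioms, which
\cite{BES19} lists as future work.

In this paper we show that only the unnamed \emph{edges} reaching defeasible
\emph{role} axioms need to be bounded, and that this last restriction cannot
simply be dropped. We use the semantics of~\cite{BES19,BES22} with the
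unique name assumption. Our contributions are the following:
\begin{itemize}
\item In Section~\ref{sec:dkb} we define the \emph{width} of a DKB and show
how models can be shrunk and enlarged without changing their exceptions.
An $n$-de safe DKB has width at most $n$. Any DKB without defeasible role
inclusion, role disjointness and inverse axioms has width $0$, whatever
cycles or reflexivity axioms it contains.
\item In Section~\ref{sec:translation} we translate DKBs of finite width to
disjunctive datalog, and we prove the translation correct for the entailment
of arbitrary axioms (Theorem~\ref{thm:main}). In the absence of reflexivity,
the program is polynomial in the size and the width of the DKB.
\item In Section~\ref{sec:complexity} we prove matching lower bounds. For
finite width, entailment is $\Pi^p_2$-complete in data complexity
(Theorem~\ref{thm:data}) and $\conexpnp$-complete in combined complexity
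(Theorem~\ref{thm:nexp}). For unrestricted DKBs it is $\Pi^1_2$-complete
(Theorem~\ref{thm:analytic}), which is beyond the reach of answer set
programs even with function symbols.
\end{itemize}

\section{Preliminaries}

\noindent\textbf{Description logics and $\DLliteR$.}
A \emph{role} $R$ is a role name $P$ or its inverse $P^-$, and we identify
$P^-(d,e)$ with $P(e,d)$. A \emph{basic concept} $B$ is a concept name or an
expression $\exists R$. An \emph{atom} has the form $B(d)$ or $R(d,e)$, and a
\emph{literal} is an atom or its negation. An \emph{assertion} is a literal
over individual names. Table~\ref{tab:axioms} lists all axioms. They include
the normal form of~\cite{BES19}, together with reflexivity.

\begin{table}[t]
\caption{Axioms and their clashing patterns}\label{tab:axioms}
\centering
$\begin{array}{l@{\qquad}l@{\qquad}l}
\hline
\text{kind} & \text{axiom} & \text{patterns}\\ \hline
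\text{assertion} & \ell & \{\neg\ell\}\\[.5ex]
\text{unary} & B\subs B' & \{B(d),\neg B'(d)\}\\
 & B\subs\neg B' & \{B(d),B'(d)\}\\
 & \Refl(R) & \{\neg R(d,d)\}\\
 & \Irr(R) & \{R(d,d)\}\\[.5ex]
\text{binary} & R\subs S & \{R(d,e),\neg S(d,e)\}\\
 & \Dis(R,S) & \{R(d,e),S(d,e)\}\\
 & \Inv(R,S) & \{R(d,e),\neg S(e,d)\},\ \{\neg R(d,e),S(e,d)\}\\ \hline
\end{array}$
\end{table}

An axiom $\alpha$ has one \emph{instance} $\alpha(\ee)$ for each tuple $\ee$
of domain elements of the appropriate length: $0$ for assertions, $1$ for
unary axioms and $2$ for binary axioms. A \emph{clash} of $\alpha$ with
\emph{arguments} $\ee$ is a triple $(\alpha,\ee,\sigma)$, where $\sigma$ is
one of the patterns of $\alpha$, instantiated with $\ee$. The clash is true in
an interpretation $\I$ if all literals of $\sigma$ are. Then $\I$
\emph{violates} $\alpha(\ee)$ iff one of its clashes is true, and
$\I\models\alpha$ iff $\I$ violates no instance of $\alpha$. Note that each
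pattern of a unary or binary axiom other than $\Refl$ has a positive literal.

As in~\cite{BES19}, we use standard names, so that the domain is a fixed
countably infinite set $\Delta$, and we make the unique name assumption. We
write $N$ for the set of individual names in the knowledge base and the query,
and regard $N$ as a subset of $\Delta$. In proofs we also use interpretations
on other domains containing $N$. The vocabulary consists of the concept and
role names in the knowledge base and the query. By $k$ we denote the number of
its roles, inverses included.

\smallskip\noindent\textbf{Disjunctive datalog and answer sets.}
We only need ground programs, that is, finite sets of rules
\[
a_1\vee\dots\vee a_h\rif b_1,\dots,b_m,\naf b_{m+1},\dots,\naf b_n
\]
over propositional atoms, with $h\ge0$. The reduct of a program $P$ by a set
$M$ of atoms is obtained by deleting the rules that contain $\naf b$ for some
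$b\in M$, and deleting the $\naf$-literals from the other rules. The set $M$
is an \emph{answer set} if it is a minimal model of this reduct~\cite{GL91}.
We write $P\models a$ if all answer sets contain $a$. Deciding $P\models a$ is
in $\Pi^p_2$~\cite{EG95}.

We use the splitting theorem~\cite{LT94} in the following form. If no head
atom of $P_2$ occurs in $P_1$, then the answer sets of $P_1\cup P_2$ are the
sets $M_1\cup M_2$ such that $M_1$ is an answer set of $P_1$, and $M_2$ is an
answer set of $P_2$ with the atoms of $P_1$ evaluated in $M_1$.

\section{DL Knowledge Bases with Justifiable Exceptions}\label{sec:dkb}

\noindent\textbf{Syntax.}
A \emph{DKB} $\K$ is a finite set of \emph{strict} axioms $\alpha$ and
\emph{defeasible} axioms $\default(\alpha)$. We call it \emph{$\Refl$-free} if
it has no reflexivity axiom of either sort.

\begin{example}\label{ex:boss}
The following variant of an example in~\cite{BES22} says that every employee
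has a boss, who is both an employee and a manager, while employees are
normally not managers:
\[
\begin{array}{c}
\mi{Empl}\subs\exists\mi{boss},\qquad
\exists\mi{boss}^-\subs\mi{Empl},\qquad
\exists\mi{boss}^-\subs\mi{Manager},\\
\default(\mi{Empl}\subs\neg\mi{Manager}),\qquad \mi{Empl}(\mi{alice}).
\end{array}
\]
Infinitely many Skolem terms reach the defeasible axiom, so this DKB is not
$n$-de safe for any $n$.\hfill$\Diamond$
\end{example}

\noindent\textbf{Semantics.}
A \emph{strict model} of $\K$ is a model of its strict axioms. Let $V(\I)$ be
the set of clashes of defeasible axioms that are true in $\I$, and let
$\chi(\I)=\{\stru{\alpha,\ee}\mid(\alpha,\ee,\sigma)\in V(\I)
\text{ for some }\sigma\}$ be the set of \emph{exceptions} of $\I$.

\begin{definition}[\cite{BES19,BES22}]\label{def:model}
A \emph{CAS-model} of $\K$ is a pair $\stru{\I,\chi}$, where $\I$ is a strict
model on $\Delta$ and $\chi\supseteq\chi(\I)$ is a set of pairs
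$\stru{\alpha,\ee}$ with $\default(\alpha)\in\K$. A \emph{clashing set} for
$\stru{\alpha,\ee}$ is a satisfiable set of literals that is unsatisfiable
together with $\alpha(\ee)$. The CAS-model is \emph{justified} if each member
of $\chi$ has a clashing set that is true in $\J$ for every CAS-model
$\stru{\J,\chi}$. In this case $\I$ is a \emph{DKB-model}. We write
$\K\models\alpha$ if all DKB-models satisfy $\alpha$.
\end{definition}
The models compared here agree on the individual names. They need not agree
on the witnesses of existential axioms, just as NI-congruence
in~\cite{BES19,BES22} does not fix the values of Skolem terms.

A \emph{challenger} of $\I$ is a strict model $\J$ on the same domain such that
$\chi(\J)\subseteq\chi(\I)$ and $V(\I)\not\subseteq V(\J)$. If $\K$ has no
defeasible inverse axioms, the two conditions just say that
$\chi(\J)\subsetneq\chi(\I)$. The next lemma sharpens the minimality of
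justifications noted in~\cite{BES18,BES19} to a characterization.

\begin{lemma}\label{lem:char}
A strict model $\I$ on $\Delta$ is a DKB-model iff it has no challenger.
\end{lemma}
\begin{proof}
If $\I$ has no challenger, the patterns of the clashes in $V(\I)$ are clashing
sets that justify $\stru{\I,\chi(\I)}$.

Conversely, let $\stru{\I,\chi}$ be justified, let $\J$ be a strict model with
$\chi(\J)\subseteq\chi(\I)$, and let $(\alpha,\ee,\sigma)\in V(\I)$. Some
clashing set $Z$ for $\stru{\alpha,\ee}$ is true in both $\I$ and $\J$, so $\J$
violates $\alpha(\ee)$. Hence $\sigma$ is true in $\J$, unless
$\alpha=\Inv(R,S)$ and $\J$ satisfies the other pattern. In that case, take the
union of $\I$ and $\J$. An atom holds in the union iff it holds in $\I$ or in
$\J$. So the union satisfies $Z$, and for $\ee=(d,e)$ it satisfies both
$R(d,e)$ and $S(e,d)$. It thus satisfies $Z$ and $\alpha(\ee)$, a
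contradiction.\qed
\end{proof}

\noindent\textbf{Width.}
We read each positive assertion, each axiom $B\subs B'$, $R\subs S$ or
$\Refl(R)$, and each direction of an inverse axiom as a \emph{rule}, no matter
whether it is strict or defeasible. Rules have at most one body atom. Take a
new constant $*$ and a function symbol $f_R$ for each role $R$. The
\emph{chase} of $\K$ is the least set of facts closed under the rules, where a
head $\exists R(t)$ produces $R(t,f_R(t))$, and $\Refl(R)$ produces only
$R(*,*)$. The arguments of a role fact in the chase are both in $N$, or both
equal to $*$, or they are $t$ and $f_R(t)$ in some order.

\begin{definition}[width]
A term $f_R(t)$ is \emph{critical} if the chase contains $P(t,f_R(t))$ or
$P(f_R(t),t)$ for a role name $P$ that occurs in a positive literal of a
pattern of a defeasible binary axiom. The \emph{width} $w(\K)$ is the number of
critical terms if none of them contains $*$, and is $\infty$ otherwise.
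\end{definition}
Critical terms are among the Skolem terms counted by $n$-de
safety~\cite[Def.~8]{BES22}, so an $n$-de safe DKB has width at most $n$. A DKB
without defeasible binary axioms, such as Example~\ref{ex:boss}, has width $0$.

All facts about a term $f_R(t)$ of the chase derive from $R(t,f_R(t))$. Hence
its criticality depends only on $R$, and the presence of $f_S(f_R(t))$ depends
only on $R$ and $S$. Critical terms therefore correspond to walks in a graph on
the roles, which is computable by reachability tests. It follows that $w(\K)$
is computable in polynomial time. If it is finite, none of these walks repeats
a role, and so
\begin{equation}\label{eq:width}
w(\K)\le |N|\,(k+1)^k .
\end{equation}

\noindent\textbf{Properties of models.}
An element is \emph{pinned} in $\I$ if it belongs to $N$ or occurs in an
exception $\stru{\alpha,(d,e)}\in\chi(\I)$ with $d\ne e$. The \emph{profile} of
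$d$ records which patterns of the defeasible unary and binary axioms are true
with arguments $d$ and $(d,d)$, respectively. If these axioms have $u$ patterns
in total, there are at most $2^u$ profiles.

\begin{lemma}\label{lem:pinned}
In a DKB-model $\I$ of $\K$, at most $|N|+2w(\K)$ elements are pinned.
\end{lemma}
\begin{proof}
Assume that $w(\K)$ is finite. For each role $R$ choose
$\eta_R\colon\Delta\to\Delta$ such that $R(d,\eta_R(d))$ holds in $\I$ whenever
$\exists R(d)$ does. Let $\J$ be the least interpretation with the following
property: if a rule instance has its body true in $\J$ and its head true in
$\I$, then $\J$ contains the head, where a head $\exists R(d)$ is read as
$R(d,\eta_R(d))$. Then $\J$ is contained in $\I$.

Each clash of an axiom of $\K$ that is true in $\J$ is true in $\I$. This is
clear for its positive literals. If it has a negative literal $\neg p$, then it
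consists of the body and the negated head of a rule instance, and $p$ would
hold in $\J$ if it held in $\I$. So $\J$ is a strict model with
$V(\J)\subseteq V(\I)$, and $V(\J)=V(\I)$ by Lemma~\ref{lem:char}.

For $d\in\Delta$, map terms to elements by $h_d(a)=a$ for $a\in N$, $h_d(*)=d$
and $h_d(f_R(t))=\eta_R(h_d(t))$. Since rules have at most one body atom, an
induction shows that each fact of $\J$ is the image of a chase fact under some
$h_d$. Now consider an exception with two distinct arguments. The positive
literal of its clash is a fact of $\J$. So the arguments are either both in
$N$, or they are the images of $t$ and $f_R(t)$ for a critical term $f_R(t)$.
Critical terms do not contain $*$, so these images do not depend on $d$.\qed
\end{proof}

\begin{lemma}[extension]\label{lem:extend}
Let $\I$ be a strict model on $X\subseteq X'$, and let $\rho$ map
$X'\setminus X$ to unpinned elements of $\I$. There is a strict model on $X'$
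that agrees with $\I$ on all atoms over $X$, and in which each
$d\in X'\setminus X$ is unpinned and has the profile of $\rho(d)$. If $\K$ is
$\Refl$-free, the new elements can instead be added so that they occur in no
true clash.
\end{lemma}
\begin{proof}
Give $d$ the concept names and loops of $\rho(d)$. For all roles $R$ and all
$e\in X\setminus\{\rho(d)\}$, let $R(d,e)$ hold iff $R(\rho(d),e)$ does. Add no
other facts. Old elements keep their basic concepts, and $d$ has those of
$\rho(d)$. A pair of distinct elements involving a new one either carries no
role or copies a pair of distinct elements involving an unpinned one. In both
cases it violates no binary axiom. For the last claim, add the new elements
without any facts.\qed
\end{proof}

The next proof adapts the construction with kings, court and three colours
from two-variable logic~\cite{GKV97}. We choose witnesses for each role rather
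than for each type, which keeps the bound polynomial. Let
$\sz(n)=(k+1)(n+3k^2)+3k$.

\begin{lemma}[compression]\label{lem:compress}
Let $\I$ be a strict model on $\Delta$, and let $F$ be a finite set containing
its pinned elements. There is a set $Y\supseteq F$ with $|Y|\le\sz(|F|)$ such
that each $X$ with $Y\subseteq X\subseteq\Delta$ is the domain of a strict model
$\I_X$ with the following properties:
\begin{enumerate}
\item $\I_X$ agrees with $\I$ on all atoms over $F$;
\item $V(\I_X)$ consists of the clashes in $V(\I)$ whose arguments are in $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
A pair $(d,e)$ with $d\ne e$ \emph{carries} the set of roles $S$ with $S(d,e)$.
Call a set of roles \emph{clean} if a pair carrying it violates no binary axiom
of $\K$, strict or defeasible, in either order. Inclusion and inverse axioms
are closure conditions on this set, and disjointness passes to subsets. So
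nonempty families of clean sets have clean intersections. If $R$ belongs to a
clean set, let $\cl(R)$ be the least such set. In $\I$, each pair of distinct
elements that are not both in $F$ carries a clean set.

Let $T_R=\{e\mid\I\models R(d,e)\text{ for some }d\ne e\}$. Start with $F'=F$.
While some role $R$ has $0<|T_R\setminus F'|<3k$, add $T_R$ to $F'$. This
happens at most once for each role, so $|F'|\le|F|+3k^2$. For each $R$ with
$T_R\not\subseteq F'$, we can now choose
$v_{R,0},v_{R,1},v_{R,2}\in T_R\setminus F'$ so that all the chosen elements are
distinct. Let $Y$ consist of $F'$, the elements $v_{R,i}$, and one
$R$-successor of $d$ for each $d\in F'$ and each $R$ with
$\I\models\exists R(d)$. Then $|Y|\le\sz(|F|)$.

Given $X$, restrict $\I$ to $X$ and delete all edges between distinct elements
of $X\setminus F'$. Give $v_{R,i}$ the colour $i$, and give the other elements
of $X\setminus F'$ the colour $0$. Whenever $d\in X\setminus F'$ has colour $i$
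and has in $\I$ an $R$-successor outside $F'\cup\{d\}$, let the pair
$(d,v_{R,i+1\bmod3})$ carry $\cl(R)$. No unordered pair is assigned twice, since
the colours determine the direction and the target determines $R$. This defines
$\I_X$.

No element loses a concept $\exists R$. Elements of $F'$ keep their chosen
successors, and for the other elements each deleted successor has been
replaced. No element gains such a concept either. Indeed, let $S\in\cl(R)$. In
$\I$, the element $d$ above has an outgoing $R$-edge and $v_{R,i+1\bmod3}$ has
an incoming $R$-edge, and both edges carry clean sets. So these elements
already satisfy $\exists S$ and $\exists S^-$, respectively.

Thus basic concepts, loops and edges meeting $F'$ are the same in $\I$ and
$\I_X$. All other pairs carry clean sets in both. Hence the same clashes of
axioms of $\K$ over $X$ are true in both interpretations.\qed
\end{proof}

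\section{Datalog Translation for DKBs of Finite Width}\label{sec:translation}

Fix a DKB $\K$ of finite width and an axiom $\alpha$, the query. Put
$\tau(\K)=0$ if $\K$ is $\Refl$-free, and $\tau(\K)=2^u$ otherwise. Let
\[
c=\sz\bigl(|N|+2w(\K)+\tau(\K)+2\bigr),\qquad m=\sz(c+1).
\]
The program works on a finite domain $\Delta_0=C\cup\Omega$, where
$N\subseteq C$, $|C|=c$, and $\Omega$ is a disjoint set of $m$ elements. The
set $\Omega$ stands for the infinite remainder of $\Delta$. A strict model on
$\Delta_0$ is \emph{regular} if the elements of $\Omega$ are unpinned and all
have the same profile.

\smallskip\noindent\textbf{Translation rules overview.}
For each literal $\ell$ over $\Delta_0$ we use two propositional atoms. The
atom $i[\ell]$ describes a candidate model, and $j[\ell]$ describes a possible
challenger. For a clash $\gamma$ and $z\in\{i,j\}$, we write $z[\gamma]$ for
the list of the atoms $z[\ell]$ with $\ell$ in the pattern of $\gamma$. Let
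$\gamma_1,\dots,\gamma_r$ enumerate the clashes of defeasible axioms over
$\Delta_0$, and let $x_h=\stru{\beta,\ee}$ for $\gamma_h=(\beta,\ee,\sigma)$.

\smallskip\noindent\emph{Interpretation rules.}
For $z\in\{i,j\}$, the following rules guess an interpretation and evaluate its
existential concepts. Here $p$ ranges over the atoms built from concept and
role names, and $\Delta_0=\{e_1,\dots,e_{c+m}\}$.
\[
\begin{array}{r@{\ }l}
z[p]\vee z[\neg p]&\rif\\
z[\exists R(d)]&\rif z[R(d,e)]\\
z[\neg\exists R(d)]&\rif z[\neg R(d,e_1)],\dots,z[\neg R(d,e_{c+m})]
\end{array}
\]

\noindent\emph{Candidate and output rules.}
These rules check that the candidate is a regular strict model, and they
evaluate the query.
\[
\begin{array}{r@{\ }l@{\quad}l}
&\rif i[\gamma] & \gamma\text{ a clash of a strict axiom}\\
\clash(\gamma_h)&\rif i[\gamma_h] & 1\le h\le r\\
\ovr(x_h)&\rif i[\gamma_h] & 1\le h\le r\\
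&\rif\clash(\gamma_h) &
   \gamma_h\text{ has two distinct arguments, one in }\Omega\\
&\rif\clash(\gamma_h),\naf\clash(\gamma_{h'}) & \text{see below}\\
\mathtt{cex}&\rif i[\gamma] & \gamma\text{ a clash of }\alpha\\
\ent&\rif\naf\mathtt{cex}
\end{array}
\]
In the fifth rule, $\gamma_h$ has arguments $d$ or $(d,d)$ with $d\in\Omega$,
and $\gamma_{h'}$ is obtained by replacing $d$ with any $d'\in\Omega$.

\smallskip\noindent\emph{Justification rules.}
These rules derive $\sat$ when the second interpretation fails to be a
challenger. They check that this always happens by the saturation technique of
Eiter and Gottlob~\cite{EG95}.
\[
\begin{array}{r@{\ }l@{\quad}l}
\sat&\rif j[\gamma] & \gamma\text{ a clash of a strict axiom}\\
\sat&\rif j[\gamma_h],\naf\ovr(x_h) & 1\le h\le r\\
\kept_0&\rif\\
\kept_h&\rif\kept_{h-1},\naf\clash(\gamma_h) & 1\le h\le r\\
\kept_h&\rif\kept_{h-1},j[\gamma_h] & 1\le h\le r\\
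\sat&\rif\kept_r\\
j[\ell]&\rif\sat & \ell\text{ a literal over }\Delta_0\\
&\rif\naf\sat
\end{array}
\]

\noindent\textbf{Translation process.}
Let $P_1$ consist of the interpretation rules for $i$ and the candidate and
output rules. Let $P_2$ consist of the interpretation rules for $j$ and the
justification rules. The translation is $PK(\K,\alpha)=P_1\cup P_2$.

\smallskip\noindent\textbf{Correctness.}
We first show that $\Delta_0$ can replace $\Delta$, both for countermodels and
for their challengers.

\begin{proposition}\label{prop:finite}
$\K\not\models\alpha$ iff some regular strict model on $\Delta_0$ violates
$\alpha$ and has no challenger.
\end{proposition}
\begin{proof}
($\Rightarrow$) Let $\I$ be a DKB-model that violates $\alpha$. Let $F$ consist
of its pinned elements and the arguments of a true clash of $\alpha$. If $\K$
is not $\Refl$-free, also put into $F$ one unpinned \emph{representative} of
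each profile of an unpinned element. By Lemma~\ref{lem:pinned},
$|F|\le|N|+2w(\K)+\tau(\K)+2$. Take $Y$ from Lemma~\ref{lem:compress} and
enlarge it to a set of exactly $c$ elements. Outside this set, infinitely many
elements share a profile, and we choose $m$ of them. After renaming, the two
sets are $C$ and $\Omega$. The model $\I_0=\I_{\Delta_0}$ of
Lemma~\ref{lem:compress} is regular and violates $\alpha$.

Suppose that $\J_0$ challenges $\I_0$. Since $\chi(\J_0)\subseteq\chi(\I)$, the
representatives are unpinned in $\J_0$. Extend $\J_0$ to a strict model $\J$ on
$\Delta$ by Lemma~\ref{lem:extend}. If $\K$ is $\Refl$-free, do so without new
clashes. Otherwise, let $\rho(d)$ be the representative of the profile that $d$
has in $\I$. An exception of $\J$ at a new element $d$ is then a copy of an
exception of $\J_0$ at $\rho(d)$. The latter is an exception of $\I$, so $\I$
has the same exception at $d$. In both cases $\chi(\J)\subseteq\chi(\I)$. A
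clash in $V(\I_0)\setminus V(\J_0)$ lies in $V(\I)\setminus V(\J)$. Thus $\J$
challenges $\I$, contrary to Lemma~\ref{lem:char}.

($\Leftarrow$) Let $\I_0$ be as in the statement, and regard $\Delta_0$ as a
subset of $\Delta$. Extend $\I_0$ to a strict model $\I$ on $\Delta$ by
Lemma~\ref{lem:extend}, with $\rho$ taking values in $\Omega$. Then $\I$
violates $\alpha$, and the elements outside $C$ are unpinned and share one
profile.

Suppose that $\J$ challenges $\I$, and take $\gamma\in V(\I)\setminus V(\J)$. At
most one element outside $C$ is an argument of $\gamma$. The elements pinned in
$\J$ are pinned in $\I$, so they lie in $C$. Apply Lemma~\ref{lem:compress} to
$\J$, with $F$ consisting of $C$ and the arguments of $\gamma$. As
$|Y|\le\sz(c+1)=m$, we can choose $X\supseteq Y$ with exactly $m$ elements
outside $C$. Let $\pi\colon X\to\Delta_0$ be a bijection that fixes $C$
pointwise. By the common profile, $\pi$ maps the clashes in $V(\I)$ with
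arguments in $X$ onto $V(\I_0)$. Hence the image of $\J_X$ under $\pi$ is a
strict model whose exceptions are in $\chi(\I_0)$, and in which
$\pi(\gamma)\in V(\I_0)$ is false. This is a challenger of $\I_0$, a
contradiction. So $\I$ is a DKB-model by Lemma~\ref{lem:char}.\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\K$ be a DKB of finite width and let $\alpha$ be an axiom. Then
\[
\K\models\alpha\quad\text{iff}\quad PK(\K,\alpha)\models\ent .
\]
The program is computable in time polynomial in
$|\K|+|\alpha|+w(\K)+\tau(\K)$.
\end{theorem}
\begin{proof}
The time bound is immediate from the construction. In $P_1$, the disjunctive
facts choose an interpretation on $\Delta_0$, and the other rules are
stratified rules and constraints. So the answer sets of $P_1$ correspond to the
regular strict models $\I$. Such an answer set records $V(\I)$ and $\chi(\I)$,
and it contains $\ent$ iff $\I\models\alpha$. By splitting and
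Proposition~\ref{prop:finite}, it suffices to show that it extends to an answer
set of $PK(\K,\alpha)$ iff $\I$ has no challenger.

Evaluate $\clash$ and $\ovr$ in $P_2$ according to $\I$ and omit the last
constraint. This gives a program $Q$ without negation. The only model of $Q$
that contains $\sat$ is the set of all $j$-atoms, all $\kept$-atoms and $\sat$.
So the extension exists iff this model is minimal, that is, iff $Q$ has no
model without $\sat$.

Let $\J$ be a challenger, and let $h_0$ be least with
$\gamma_{h_0}\in V(\I)\setminus V(\J)$. Then
$\{j[\ell]\mid\J\models\ell\}\cup\{\kept_h\mid h<h_0\}$ is a model of $Q$
without $\sat$.

Conversely, let $M$ be a model of $Q$ without $\sat$. Define $\J$ by making an
atom $p$ built from a concept or role name true iff $j[p]\in M$. By the
interpretation rules, $j[\ell]\in M$ for every literal $\ell$ true in $\J$. The
first two justification rules now show that $\J$ is a strict model with
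$\chi(\J)\subseteq\chi(\I)$. If $V(\I)\subseteq V(\J)$, then $M$ would contain
all atoms $\kept_h$, and hence $\sat$. So $\J$ is a challenger.\qed
\end{proof}

\section{Complexity of Reasoning Problems}\label{sec:complexity}

We begin with satisfiability, which for a large class of DKBs is unaffected by
unnamed exceptions. The argument parallels~\cite[Thm.~4.2]{BFS11}.

\begin{proposition}\label{prop:sat}
A $\Refl$-free DKB without defeasible inverse axioms, of any width, has a
DKB-model iff it has a strict model.
\end{proposition}
\begin{proof}
Given a strict model, apply Lemma~\ref{lem:compress} to the strict axioms alone,
with $F=N$, to obtain a finite one. Extend it to $\Delta$ by elements without
facts. The result has finitely many exceptions, so some strict model has a
$\subseteq$-minimal set of exceptions. This model has no challenger.\qed
\end{proof}

\noindent\textbf{Entailment for finite width.}
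In data complexity only the assertions vary, over fixed concept and role names.
The DKBs in our lower bounds can be put in the normal form of~\cite{BES19} by
naming inverse roles with strict inverse axioms and by splitting inclusions with
fresh concept names. The new symbols occur only in strict axioms, so the
possible sets $V(\I)$ do not change.

\begin{theorem}\label{thm:data}
Entailment from DKBs of finite width is $\Pi^p_2$-complete in data complexity.
For $\Refl$-free DKBs of polynomially bounded width, it is also
$\Pi^p_2$-complete in combined complexity. Hardness holds for instance checking
with a fixed $\Refl$-free terminology without defeasible binary axioms.
\end{theorem}
\begin{proof}
Membership follows from Theorem~\ref{thm:main} and~\eqref{eq:width}. For
hardness, consider a formula $\forall X\exists Y\,\varphi$ with
$\varphi=\bigwedge_{i=1}^n(p_i\wedge q_i)$, where $p_i$ is a clause of positive
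literals and $q_i$ is a clause of negative literals. Validity of such formulas
is $\Pi^p_2$-hard. Indeed, in an arbitrary CNF we can replace each literal
$\neg v$ by a new existential variable $v'$, add the clauses $v\vee v'$ and
$\neg v\vee\neg v'$, and repeat clauses as needed. The terminology is
\[
\begin{array}{c}
G\subs\exists\mi{Next},\quad \exists\mi{Next}^-\subs G,\quad
G\subs\exists\mi{Pos},\quad \exists\mi{Pos}^-\subs T,\\
G\subs\exists\mi{Neg},\quad \exists\mi{Neg}^-\subs F,\quad
T\subs\neg F,\quad G\subs U,\quad T\subs U,\quad F\subs U,\\
\default(U\subs\neg U),\quad\default(A\subs T),\quad
\default(A\subs F),\quad\default(S\subs G).
\end{array}
\]
The set $N$ consists of the variables and of names $c_1,\dots,c_n$; put
$c_{n+1}=c_1$. We assert $S(c_1)$, $A(x)$ for $x\in X$, and $U(b)$ for $b\in N$.
For all $i$ and $b\in N$, we also assert $\neg\mi{Next}(c_i,b)$ unless
$b=c_{i+1}$, $\neg\mi{Pos}(c_i,b)$ unless $b$ occurs in $p_i$, and
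$\neg\mi{Neg}(c_i,b)$ unless $b$ occurs in $q_i$. We claim that
$\K\models G(c_1)$ iff the formula is valid.

Let $\nu$ be an assignment to $X$ with no satisfying extension. Define $\I$ by
the positive assertions together with $T^\I=\nu^{-1}(1)$ and
$F^\I=\nu^{-1}(0)$. Let $\J$ be a strict model with
$\chi(\J)\subseteq\chi(\I)$. Then $U^\J=N$, and $T^\J$ and $F^\J$ agree with
$\nu$ on $X$. If $c_1\in G^\J$, then all $c_i$ are in $G^\J$. Each $p_i$ then
has a variable in $T^\J$ and each $q_i$ has a variable in $F^\J$, so $T^\J$
gives a satisfying extension of $\nu$. Hence $c_1\notin G^\J$, and
$V(\J)=V(\I)$. So $\I$ is a DKB-model in which $G(c_1)$ is false.

Conversely, let the formula be valid, and let $\I$ be a strict model with
$c_1\notin G^\I$. Take a satisfying assignment that makes $x\in X$ true iff
$x\in T^\I$. Define $\J$ by interpreting $U$, $A$, $S$ as asserted, $T$ and $F$
by this assignment, and $G$ as $\{c_1,\dots,c_n\}$. Link each $c_i$ to
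$c_{i+1}$, to a true variable of $p_i$ and to a false variable of $q_i$ by the
respective roles. Then $\J$ is a strict model. All its exceptions are exceptions
of $\I$, and it satisfies $S\subs G$. So $\J$ challenges $\I$.\qed
\end{proof}
Cautious reasoning on ground programs without disjunction is in co-NP. Thus no
polynomial translation to such programs exists, even for width $0$, unless the
polynomial hierarchy collapses.

\smallskip\noindent\textbf{Encoding unary algebras.}
The other two lower bounds share one construction. The exceptions of a model
describe an algebra, and challengers carry out tests on it.

A \emph{specification} $\Sp$ has finitely many sorts, sorted constants and sorted
unary function symbols. It has finitely many ground equations $f(c)=c'$, at most
one for each $f$ and $c$. It also has finitely many \emph{clauses}
\[
\forall x\,(t_1=t_1'\vee\dots\vee t_r=t_r'),
\]
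where each $t_i$ is a term containing $x$, and each $t_i'$ is such a term or a
constant. A \emph{model} of $\Sp$ is an algebra that satisfies the equations and
clauses and gives distinct values to distinct constants.

In addition, $\Sp$ has finitely many sorted \emph{marks}, a distinguished mark
$W$, a constant $a$ of the same sort as $W$, and well-sorted \emph{conditions}
of three forms:
\[
\begin{array}{l@{\qquad}l}
A\to_f B: & f(d)\in B\text{ for each }d\in A;\\
A\to_{f^{-1}}B: & \text{each }d\in A\text{ equals }f(e)\text{ for some }e\in B;\\
A\perp B: & A\text{ and }B\text{ are disjoint.}
\end{array}
\]
A \emph{marking} of a model assigns to each mark a subset of its sort, such that
$a\in W$ and all conditions hold. We call $\Sp$ \emph{acyclic} if the function
symbols form an acyclic graph on the sorts, and the conditions of the first two
forms give an acyclic graph on the marks.

\begin{lemma}\label{lem:algebra}
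From $\Sp$ one can compute in polynomial time a $\Refl$-free DKB $\K_\Sp$ with
exactly one defeasible binary axiom, such that $\K_\Sp\models G(a)$ iff every
model of $\Sp$ has a marking. The ground equations, and the constants other than
$a$ that occur in no clause, contribute only strict positive assertions. If
$\Sp$ is acyclic, then $\K_\Sp$ has finite width.
\end{lemma}
\begin{proof}
We use a role name $E$, a concept name $G$, and concept names $U_s$ for the
sorts and $M_f$ for the function symbols. In an interpretation, an
\emph{$f$-step} from $d$ to $e$ is a path $E(d,y),E(y,e)$ with $M_f(y)$. We
write $A\Rightarrow_f B$ for the following strict axioms, with fresh roles $P$
and $Q$ at each use:
\[
A\subs\exists P,\quad P\subs E,\quad \exists P^-\subs M_f,\quad
\exists P^-\subs\exists Q,\quad Q\subs E,\quad \exists Q^-\subs B.
\]
Given the other symbols, $P$ and $Q$ can be interpreted so as to satisfy these
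axioms iff each element of $A$ has an $f$-step to an element of $B$. We obtain
$A\Rightarrow_{f^{-1}}B$ by putting $E^-$ for $E$. It says that each element of
$A$ has an $f$-step from an element of $B$. The DKB has four parts.
\begin{enumerate}
\item We add $U_s(c)$ for each constant $c$ of sort $s$, and
$U_s\Rightarrow_f U_{s'}$ for each $f\colon s\to s'$. For each ground equation
$f(c)=c'$ we add $E(c,y_{c,f})$, $M_f(y_{c,f})$ and $E(y_{c,f},c')$, with a new
name $y_{c,f}$.
\item We add $\default(U_s\subs\neg U_s)$ for all $s$,
$\default(M_f\subs\neg M_f)$ for all $f$, and $\default(\Dis(E,E))$.
\item For each clause $\kappa$, with $x$ of sort $s$, we add
\[
\default(T_\kappa(a)),\quad T_\kappa\subs G,\quad
T_\kappa\subs\exists P_\kappa,\quad
\exists P_\kappa^-\subs C_{\kappa,x},\quad C_{\kappa,x}\subs U_s.
\]
We also add $C_{\kappa,t}\Rightarrow_f C_{\kappa,f(t)}$ for each subterm $f(t)$
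of $\kappa$, the assertion $C_{\kappa,c}(c)$ for each constant $c$ of $\kappa$,
and $C_{\kappa,t_i}\subs\neg C_{\kappa,t_i'}$ for each disjunct.
\item We take the marks as concept names and add $\default(W(a))$ and
$W\subs G$. We translate the conditions as $A\Rightarrow_fB$,
$A\Rightarrow_{f^{-1}}B$ and $A\subs\neg B$.
\end{enumerate}
We call part 4, and the axioms for each single clause in part 3, a \emph{test}.
Apart from $E$, $G$ and the $U_s$ and $M_f$, each concept or role name of a test
is private to it.

Suppose that some model $\mathfrak A$ has no marking. The subalgebra generated
by the constants is then also a model without a marking. So we may assume that
$\mathfrak A$ is generated by the constants, and that its sorts are disjoint. We
build $\I$ from the elements of $\mathfrak A$, an element $y_{d,f}$ for each $f$
and each argument $d$ of $f$, and infinitely many elements without facts. Let
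$U_s^\I$ be the carrier of $s$, let $M_f^\I$ consist of the $y_{d,f}$, and let
$E^\I$ consist of the pairs $(d,y_{d,f})$ and $(y_{d,f},f(d))$. The $f$-steps
are exactly those from $d$ to $f(d)$, so the roles of part 1 can be interpreted
suitably. Put $C_{\kappa,c}^\I=\{c\}$, and leave $G$ and all other private
symbols empty. Then $\I$ is a strict model.

Let $\J$ be a strict model with $\chi(\J)\subseteq\chi(\I)$. By part 2, the
extensions of $E$, $U_s$ and $M_f$ in $\J$ are contained in those in $\I$. If
$d\in U_s^\J$ and $f$ is defined on $s$, part 1 gives an $f$-step from $d$ in
$\J$, which must pass through $y_{d,f}$ and end in $f(d)$. As the constants
generate $\mathfrak A$, induction shows that these extensions are equal in $\I$
and $\J$. If $T_\kappa(a)$ held in $\J$, there would be some
$d\in C_{\kappa,x}^\J$ of the sort of $x$. By induction,
$t(d)\in C_{\kappa,t}^\J$ for every subterm $t$. The disjointness axioms would
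then make $\kappa$ false at $d$. If $W(a)$ held in $\J$, the extensions of the
marks, intersected with their sorts, would be a marking. So neither holds, and
$V(\J)=V(\I)$. Thus $\I$ is a DKB-model in which $G(a)$ is false.

Now suppose that every model has a marking, and let $\I$ be a strict model in
which $G(a)$ is false. Then $W(a)$ and all $T_\kappa(a)$ are false in $\I$.
Define an algebra with carriers $U_s^\I$ by choosing as $f(d)$ the end of an
$f$-step from $d$ into the target sort. By part 1 this is possible, and it can
be done in accordance with the ground equations. If a clause $\kappa$ fails at
some $d$, reinterpret $T_\kappa$ as $\{a\}$, $P_\kappa$ as $\{(a,d)\}$ and each
$C_{\kappa,t}$ as $\{t(d)\}$. Otherwise the algebra is a model, and we
reinterpret the marks by a marking. In either case, let $G$ be $\Delta$,
reinterpret the auxiliary roles of the chosen test so as to satisfy its axioms,
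and change nothing else. The result is a strict model that has lost one
exception and gained none. So $\I$ is not a DKB-model.

Finally, $E$, $G$ and the $M_f$ occur in no rule body. The chase thus creates
terms only along the function symbols between sorts, the subterms of clauses and
the conditions between marks. It is finite if $\Sp$ is acyclic.\qed
\end{proof}
The axiom $\default(\Dis(E,E))$ can be replaced by $\default(E\subs Z)$ or by
$\default(\Inv(E,Z))$, together with $\exists Z\subs\neg\exists Z$ for a fresh
role $Z$. In each variant there is exactly one true clash of this axiom for each
$E$-edge.

\begin{theorem}\label{thm:nexp}
Entailment from DKBs of finite width is $\conexpnp$-complete in combined
complexity. Hardness holds for instance checking on $\Refl$-free DKBs.
\end{theorem}
\begin{proof}
By~\eqref{eq:width}, the program of Theorem~\ref{thm:main} has at most
exponential size. This gives membership.

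For hardness we use the following problem. The input consists of $n$ and of
circuits $\Gamma_0,\Gamma_1$ with $3n+1$ inputs and binary gates. For
$X\colon\{0,1\}^n\to\{0,1\}$, let $\varphi_X$ be the CNF over Boolean variables
$y_v$, $v\in\{0,1\}^n$, that contains the clause
\[
y_{v_1}=\epsilon\ \vee\ y_{v_2}=\epsilon\ \vee\ y_{v_3}=\epsilon
\qquad\text{iff}\qquad \Gamma_\epsilon(v_1v_2v_3,X(v_1))=1 .
\]
The question is whether $\varphi_X$ is satisfiable for every $X$. This problem is
$\conexpnp$-hard. By padding, a language in this class is defined by a condition
$\forall X\exists Y\,\psi$, with exponentially long strings $X,Y$ and $\psi$
decidable in exponential time. The Cook--Levin tableau of $\psi$ is a 3CNF whose
clauses can be recognized in polynomial time from the addresses of their
variables. Make its clauses positive or negative as in the proof of
Theorem~\ref{thm:data}, and fix the variables that store $X$ by unit clauses. We
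may assume that $y_{0^n}$ and $y_{1^n}$ occur in no clause.

We define an acyclic specification. Its sorts are $S_0,\dots,S_{3n}$,
$V_0,\dots,V_n$, $K$, $L$ and $\mi{Bool}$. Its constants are $a$ of sort $S_0$,
$o$ of sort $V_0$, and $0,1$ of sort $\mi{Bool}$. Below, $\epsilon\in\{0,1\}$ and
$j\in\{1,2,3\}$, and symbols with the same name on different sorts are distinct.
\begin{itemize}
\item Functions $c_\epsilon\colon S_i\to S_{i+1}$ and
$c_\epsilon\colon V_i\to V_{i+1}$ append a bit. Functions $b_h$, for
$1\le h\le i$, lead from $S_i$ and from $V_i$ to $\mi{Bool}$. For $x$ of level
$i$ we require $b_{i+1}(c_\epsilon x)=\epsilon$ and $b_h(c_\epsilon x)=b_h(x)$.
\item Split the positions $1,\dots,3n$ into three consecutive blocks of length
$n$. The function $\pi_j$ maps $S_i$ to $V_{i'}$, where $i'$ counts the positions
up to $i$ in block $j$. We require $\pi_j(a)=o$. For $x$ of sort $S_i$ we require
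$\pi_j(c_\epsilon x)=c_\epsilon(\pi_jx)$ if position $i+1$ is in block $j$, and
$\pi_j(c_\epsilon x)=\pi_j(x)$ otherwise.
\item A function $\xi\colon V_n\to\mi{Bool}$ satisfies $\xi(x)=0\vee\xi(x)=1$.
The inputs of the circuits are represented by the terms $b_h(x)$ and
$\xi(\pi_1x)$, and each gate by a term $g(x)$ with a new symbol
$g\colon S_{3n}\to\mi{Bool}$. If the gate has inputs $t,t'$ and maps the bits
$(\mu,\mu')$ to $\lambda$, we require
$t=1-\mu\ \vee\ t'=1-\mu'\ \vee\ g(x)=\lambda$. Let $g_\epsilon$ be the output
gate of $\Gamma_\epsilon$.
\item Functions $\rho\colon S_{3n}\to V_0$, $e_\epsilon\colon S_{3n}\to K$,
$\delta_{\epsilon,j}\colon S_{3n}\to L$, $l\colon L\to K$ and $r\colon L\to V_n$
satisfy $\rho(x)=o$, $l(\delta_{\epsilon,j}x)=e_\epsilon(x)$, and
\[
g_\epsilon(x)=0\ \vee\ r(\delta_{\epsilon,j}x)=\pi_j(x),\qquad
g_\epsilon(x)=1\ \vee\ r(\delta_{\epsilon,j}x)=c_\epsilon^{\,n}(\rho x).
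\]
\end{itemize}
With $W=W_0$ and $0\le i<3n$, the conditions on marks are
\[
W_i\to_{c_\epsilon}W_{i+1},\quad W_{3n}\to_{e_\epsilon}A_\epsilon,\quad
A_\epsilon\to_{l^{-1}}B_\epsilon,\quad B_\epsilon\to_rY_\epsilon,\quad
Y_0\perp Y_1 .
\]

Each $X$ yields a model with $S_i=V_i=\{0,1\}^i$, $\xi=X$,
$K=S_{3n}\times\{0,1\}$ and $L=K\times\{1,2,3\}$, where $e_\epsilon$ and
$\delta_{\epsilon,j}$ form tuples and $l$ is the projection. In a marking of this
model, $W_{3n}=S_{3n}$. So each clause of $\varphi_X$ of sign $\epsilon$ has a
variable in $Y_\epsilon$. Since $Y_0$ and $Y_1$ are disjoint, $\varphi_X$ is
satisfiable.

Conversely, assume that all $\varphi_X$ are satisfiable, and take any model. Each
word $v\in\{0,1\}^n$ names an element $[v]$ of $V_n$, starting from $o$. These
elements are distinct because of the functions $b_h$. Let $X(v)=\xi([v])$. At the
element of $S_{3n}$ named by $v_1v_2v_3$, the function $\pi_j$ has value $[v_j]$,
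and induction on the gates shows that $g_\epsilon$ has value
$\Gamma_\epsilon(v_1v_2v_3,X(v_1))$. Take a satisfying assignment of $\varphi_X$
with $y_{0^n}=0$ and $y_{1^n}=1$. Let $W_i$ be the set of elements of $S_i$ named
by words, and put $A_\epsilon=e_\epsilon(W_{3n})$,
$Y_\epsilon=\{[v]\mid y_v=\epsilon\}$ and $B_\epsilon=r^{-1}(Y_\epsilon)$. For
$x\in W_{3n}$, some $\delta_{\epsilon,j}(x)$ lies in $B_\epsilon$: take the
position $j$ of a satisfied literal if the clause is present, and any $j$
otherwise. So this is a marking, and Lemma~\ref{lem:algebra} concludes the
proof.\qed
\end{proof}

\noindent\textbf{Entailment for arbitrary width.}
We use the normal form for the analytical hierarchy~\cite[Ch.~16]{Rog67}. Each
$\Pi^1_2$ set $H\subseteq\Nat$ has a decidable relation $\theta$ such that
\begin{equation}\label{eq:normal}
n\in H\quad\text{iff}\quad
\forall X\subseteq\Nat\ \ \exists g\colon\Nat\to\Nat\ \ \forall m\ \
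\theta(n,X{\upharpoonright}m,g{\upharpoonright}m),
\end{equation}
where ${\upharpoonright}m$ denotes the initial segment of length $m$.

\begin{theorem}\label{thm:analytic}
Entailment from unrestricted DKBs is $\Pi^1_2$-complete. Moreover, there is a
fixed $\Refl$-free DKB $\K_0$ with exactly one defeasible binary axiom such that
deciding $\K_0\cup\mathcal A\models G(a)$, for a given finite set $\mathcal A$ of
strict positive assertions, is $\Pi^1_2$-hard. This axiom can be chosen to be a
role inclusion, a role disjointness axiom or an inverse axiom.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:char}, $\K\models\alpha$ iff for every strict model that
violates $\alpha$ there exists a challenger. Interpretations on $\Delta$ are coded
by sets of numbers, and the other conditions are arithmetical. So the problem is
in $\Pi^1_2$.

For hardness, fix a $\Pi^1_2$-complete set $H\subseteq\{2,3,\dots\}$. We use
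machines with $d$ counters and an oracle $X$. On vectors $\cc\in\Nat^d$, let $s_i$
increment the $i$-th entry and let $z_i$ set it to zero. A transition is a tuple
$\delta=(q,u,u',q')$, with states $q,q'$ and with $u,u'$ among the maps
$\mathrm{id},s_i,z_i$. It may carry one of the guards $c_1\in X$ and
$c_1\notin X$. For each $\cc$ that satisfies the guard, if there is one, the
transition leads from $(q,u\cc)$ to $(q',u'\cc)$.

The pairs $(\mathrm{id},s_i)$, $(s_i,\mathrm{id})$ and $(z_i,z_i)$ give increment,
decrement and zero test, so these machines can simulate oracle computations. The
pair $(z_i,\mathrm{id})$ replaces a zero by an arbitrary number. Let $M$ be a
machine that, in round $m$, checks $\theta$ in~\eqref{eq:normal}, blocks if the
check fails, and otherwise guesses $g(m)$. Write $\bar n=(n,0,\dots,0)$. Then
$n\in H$ iff for every $X$, the machine has an infinite run from $(q_0,\bar n)$.

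For $n\ge2$ we define a specification $\Sp_n$ with one sort. Its constants are
$a_0,\dots,a_n$, where $a_0$, $a_1$ and $a_n$ are called $0$, $1$ and $a$. Its
function symbols are $b$, $l$, $r$, the $s_i$ and $z_i$, and the states and
transitions of $M$. The ground equations are $s_1(a_h)=a_{h+1}$ for $h<n$,
$z_i(0)=0$ for all $i$, and $q_0(a)=a$. For all $i$ and all $j\ne i$ we have the
clauses
\[
s_is_jx=s_js_ix,\qquad z_is_jx=s_jz_ix,\qquad z_is_ix=z_ix .
\]
Write $\beta(x)$ for $b(z_2\cdots z_dx)$. For each $\delta=(q,u,u',q')$ we add
$r(\delta x)=q'(u'x)$ and
\[
\begin{array}{l@{\qquad}l}
l(\delta x)=q(ux) & \text{if $\delta$ has no guard,}\\
l(\delta x)=q(ux)\ \vee\ \beta(x)=0 & \text{if its guard is }c_1\in X,\\
l(\delta x)=q(ux)\ \vee\ \beta(x)=1 & \text{if its guard is }c_1\notin X.
\end{array}
\]
The conditions on marks are $W\to_{l^{-1}}W'$ and $W'\to_rW$. Only the ground
equations and the constants $a_2,\dots,a_{n-1}$ depend on $n$. By
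Lemma~\ref{lem:algebra} and the remark after it, it remains to show that $n\in H$
iff every model of $\Sp_n$ has a marking.

Let $n\in H$ and take any model. Put $[\cc]=s_1^{c_1}\cdots s_d^{c_d}(0)$. The
first three kinds of clauses and the equations $z_i(0)=0$ give $u[\cc]=[u\cc]$ for
all $u$ among $\mathrm{id},s_i,z_i$. Let $X=\{m\mid b([\bar m])\ne0\}$. If
$c_1\in X$ then $\beta([\cc])\ne0$, and otherwise $\beta([\cc])=0\ne1$. Hence,
whenever $\cc$ satisfies the guard of $\delta$, we have
\[
l(\delta[\cc])=q[u\cc]\qquad\text{and}\qquad r(\delta[\cc])=q'[u'\cc].
\]
Take an infinite run from $(q_0,\bar n)$ with oracle $X$. Let $W$ consist of the
elements $q[\cc]$ for its configurations $(q,\cc)$, and let $W'$ consist of the
elements $\delta[\cc]$ for its steps. Since $a=q_0[\bar n]$, this is a marking.

Let $n\notin H$, and take $X$ for which there is no infinite run from
$(q_0,\bar n)$. Consider the algebra of all pairs $(\lambda,\cc)$, where $\lambda$
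is a state, a transition or a new label $\bot$, and $\cc\in\Nat^d$. Let
$a_h=(q_0,\bar h)$. The symbols $s_i$ and $z_i$ act on $\cc$, and each state or
transition symbol overwrites $\lambda$ with itself. Let $b(\lambda,\cc)$ be $a_1$
if $c_1\in X$, and $a_0$ otherwise. For $\delta=(q,u,u',q')$, let
$r(\delta,\cc)=(q',u'\cc)$, and let $l(\delta,\cc)=(q,u\cc)$ if $\cc$ satisfies
the guard. All other values of $l$ and $r$ are $(\bot,\bar0)$. This is a model of
$\Sp_n$. In a marking, each configuration in $W$ would be $l(y)$ for some
$y\in W'$, and $r(y)\in W$ would be a successor configuration. Starting from $a$,
we would obtain an infinite run. So there is no marking.\qed
\end{proof}

Truth of a ground atom in all answer sets of a finite disjunctive program with
function symbols is a $\Pi^1_1$ property~\cite{EG97}. As no $\Pi^1_2$-hard set is
in $\Pi^1_1$, we obtain the following limit on any extension of
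Theorem~\ref{thm:main}.

\begin{corollary}
There is no computable translation of instance checking on all DKBs to cautious
reasoning on finite programs under answer set semantics, even if the programs may
use disjunction and function symbols.
\end{corollary}

\section{Discussion and Conclusion}

\noindent\textbf{Related works.}
The closest results are those of Bozzato, Eiter and Serafini~\cite{BES19,BES22}.
On exception-safe DKBs their program has the advantage of using no disjunction.
The new cases of Theorem~\ref{thm:main} are those in which infinitely many Skolem
terms reach defeasible axioms, and those with reflexivity.

By Lemma~\ref{lem:char}, justifiable exceptions are close to circumscription with
all predicates varying. Bonatti, Faella and Sauro~\cite{BFS11} proved
$\Pi^p_2$-completeness, in combined complexity, for circumscribed $\DLliteR$ with
prioritized defeasible concept inclusions. Their language has no defeasible role
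axioms, role disjointness or (ir)reflexivity. Their small model argument is a
precursor of Lemma~\ref{lem:compress}, and the idea of closing a concept by a
defeasible inclusion into the empty concept also appears there. Further variants
of circumscribed \textsl{DL-Lite} are studied in~\cite{BDOS23}.

Minimizing roles is known to cause undecidability in $\mathcal{ALC}$ with
TBoxes~\cite{BLW09}. Di Stefano et al.~\cite{DMOS25} showed that minimal model
reasoning is undecidable in $\mathcal{EL}$, using minimality to test for a grid.
They also obtained $\mathrm{NExp}^{\mathrm{NP}}$ and $\Sigma^p_2$ bounds under weak
acyclicity. Their encodings use conjunctions and qualified existential restrictions
on the left of inclusions, which $\DLliteR$ lacks. Our clause tests are closer to
the detection of defects by queries with inequalities~\cite{GIKK15}. The level
$\Pi^1_2$ is known from first-order circumscription on countable
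models~\cite{Sch87}, and the analytical strength of guessing arbitrary numbers is
classical~\cite{AP86}.

\smallskip\noindent\textbf{Summary and future directions.}
We have extended reasoning with justifiable exceptions by answer set programs to
all $\DLliteR$ DKBs of finite width, and we have determined the complexity of
entailment with and without this assumption. Unnamed exceptions to concept
inclusions can always be handled. A single defeasible role axiom reached by
infinitely many unnamed edges can make entailment $\Pi^1_2$-hard.

Finite width is a sufficient condition, and particular terminologies of infinite
width may still have decidable entailment. For width $0$ with reflexivity, our
bounds on combined complexity are $\Pi^p_2$ and $\conexpnp$, and we have not closed
this gap. We have also not treated conjunctive queries or hierarchies of contexts.

\end{document}
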